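\documentclass[aps,notitlepage,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\fA}{\mathfrak{A}}
\allowdisplaybreaks

\begin{document}

\title{Sharp limitations on local optimization in variational quantum algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum algorithm can be trained only if changing its gates changes its cost. Zhang, Zhu, Liu and Wang showed that an arbitrary $m$-qubit gate placed next to a unitary $2$-design on $n$ qubits moves the cost, on average, by at most $2^{3m+2-n/2}$ times the spectral width of the observable. We find the optimal form of this theorem. The factor can be lowered to $[4^m(4^m-1)/(2(2^n+1))]^{1/2}$, and this value is attained exactly for all $n\geq4m+1$. We then determine the optimal rate for designs of every order $t\geq2$. Up to factors depending only on $t$, it is $\min\{1,2^{(1+1/k)m-n/2}\}$ with $k=\lfloor t/2\rfloor$. The upper bound at this rate also covers several gates of total size $m$, placed anywhere in the circuit and optimized jointly, and it needs only one segment of the circuit to be an approximate design. Thus $t$-designs force a flat landscape exactly up to the fraction $m/n=k/(2k+2)$, which runs through $1/4,1/3,3/8,\dots$ and tends to $1/2$. The earlier bound reached $1/6$.
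\end{abstract}

\maketitle

Variational quantum algorithms (VQAs) encode a task in the expectation value of an observable and minimize it over the gates of a circuit~\cite{Cerezo2021}. Their main known obstacle is the barren plateau: in a sufficiently random circuit, gradients are exponentially small in the number of qubits~\cite{McClean2018}. So are the cost differences between prescribed parameter values~\cite{Arrasmith2021,Arrasmith2022}. These statements concern fixed points of the landscape. Many training strategies instead search a whole subspace, by optimizing one gate or one block completely before moving on~\cite{Nakanishi2020,Ostaszewski2021,Skolik2021}.

Zhang, Zhu, Liu and Wang~\cite{Zhang2022} addressed such strategies through the variation range $\Delta$, the full width of the interval swept by the cost when an $m$-qubit gate runs over all unitaries. If the part of the $n$-qubit circuit before or after the gate is a unitary $2$-design, their main theorem gives
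\begin{equation}\label{eq:old}
\E[\Delta]\leq w(H)\,2^{3m+2-n/2},
\end{equation}
where $w(H)$ is the spectral width of the observable. We know of no later improvement of~\eqref{eq:old}. It loses a factor of eight for each optimized qubit and says nothing once $m\geq n/6$. It does not improve when the circuit is more random than a $2$-design, and it does not cover gates at different depths that are optimized together.

In this work we settle how much a design restricts local optimization. We first replace~\eqref{eq:old}, under the same hypothesis, by a bound that is attained with equality. Next we prove a bound for designs of every order and for any collection of jointly optimized gates. Finally we construct exact designs of every order that attain its rate.

Several ideas come from earlier work. The description of a local unitary by a real orthogonal matrix was used for local work extraction by Salvia, De Palma and Giovannetti~\cite{Salvia2023}. Liu, Lloyd, Zhu and Zhu~\cite{Liu2018} controlled the largest Schmidt coefficient of a design by trace moments, and built a state $2$-design with one large Schmidt coefficient as a group orbit. Hung~\cite{Hung2026} obtained extremal unitary designs by giving one matrix entry a moment-matching distribution and randomizing the rest. Our lower bounds use the same principle of symmetrization, applied to a whole block of the unitary. The new step there is a way to create a large outlier in the spectrum of the block while keeping any prescribed number of its power sums exactly fixed.

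\vspace{3mm}
\noindent\textbf{Results}\\
\textbf{The optimal limitation for $2$-designs.}
Let $\rho$ be an $n$-qubit state and $H$ a Hermitian operator, with spectral width $w(H)=\lambda_{\max}(H)-\lambda_{\min}(H)$. The cost of a circuit $\mathbf U$ is $C_{H,\rho}(\mathbf U)=\tr(H\mathbf U\rho\mathbf U^\dagger)$. We single out $r$ tunable gates and write
\begin{equation}\label{eq:circuit}
\mathbf U=V_{r+1}U_rV_r\cdots V_2U_1V_1 .
\end{equation}
The gate $U_i$ acts on a fixed set of $m_i\geq1$ qubits, and these sets may overlap. The segments $V_j$ are $n$-qubit unitaries, in general random, which stay fixed during the optimization. The total size of the tunable gates is $m=m_1+\dots+m_r$.

\begin{definition}
The variation range of the cost for given segments is
\begin{equation}
\Delta=\Delta_{H,\rho}(V_1,\dots,V_{r+1}):=\max_{U_1,\dots,U_r}C_{H,\rho}(\mathbf U)-\min_{U_1,\dots,U_r}C_{H,\rho}(\mathbf U),
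\end{equation}
where each $U_i$ runs over the whole group $\mathcal U(2^{m_i})$.
\end{definition}

Always $0\leq\Delta\leq w(H)$. The setting of Ref.~\cite{Zhang2022} is $r=1$, where $\mathbf U=V_2(U_A\otimes I_B)V_1$ for a set $A$ of $m$ qubits with complement $B$. Designs are defined in Supplementary Note~1. All proofs are outlined in the Methods and given in full in the Supplementary Information.

\begin{theorem}\label{thm:two}
Let $r=1$, let $V_1$ and $V_2$ be independent, and suppose that at least one of them is a unitary $2$-design. Then for all $H$ and $\rho$,
\begin{equation}\label{eq:two}
\E[\Delta]\leq\sqrt{\E[\Delta^2]}\leq w(H)\sqrt{\frac{4^m(4^m-1)}{2(2^n+1)}} .
\end{equation}
For every $m\geq1$ and $n\geq4m+1$ there are an observable $H$ with $w(H)=2$ and an exact $2$-design $V_1$ such that, for $\rho=\proj0$ and $V_2=I$, the range $\Delta$ equals the right-hand side with probability one.
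\end{theorem}

Three remarks are in order. First, \eqref{eq:two} is smaller than~\eqref{eq:old} by a factor of more than $2^{m+5/2}$. For a single-qubit gate the coefficient of $2^{-n/2}$ drops from $32$ to $\sqrt6$.

Second, the second moment is controlled, so for $\delta>0$,
\begin{equation}
\operatorname{Var}[\Delta]\leq w(H)^2\,2^{4m-1-n},\qquad
\Pr[\Delta\geq\delta]\leq\frac{w(H)^2}{\delta^2}\,2^{4m-1-n}.
\end{equation}
The variance and tail bounds stated in Ref.~\cite{Zhang2022} decay as $2^{-n/2}$.

Third, when $2m\leq n$ the proof gives
\begin{equation}\label{eq:variance-form}
\E[\Delta^2]\leq\frac{2\cdot4^m(4^m-1)}{2^n+1}\,v(H),\qquad v(H):=\frac{\tr H^2}{2^n}-\Big(\frac{\tr H}{2^n}\Big)^2 .
\end{equation}
The variance $v(H)$ of the spectrum is at most $w(H)^2/4$, and for many-body Hamiltonians it is often much smaller.

\vspace{2mm}
\noindent\textbf{Higher designs and several gates.}
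By Theorem~\ref{thm:two}, a better general bound needs a stronger hypothesis. The next result shows what higher moments give.

\begin{theorem}\label{thm:upper}
Let $k,r\geq1$. Suppose that some segment $V_j$ in~\eqref{eq:circuit} is independent of the collection of all other segments and is an $\varepsilon$-approximate unitary $2k$-design with $0\leq\varepsilon\leq2^{-6kn}$. Then for all $H$ and $\rho$,
\begin{equation}\label{eq:upper}
\E[\Delta]\leq\big(\E[\Delta^{2k}]\big)^{1/(2k)}\leq20k\,w(H)\,2^{(1+1/k)m-n/2}.
\end{equation}
\end{theorem}

The design may lie before, after or between the tunable gates, and the other segments are arbitrary. The exponent is optimal for every $k$. This remains so for a single gate, a single-qubit observable, and an exact design of one order higher.

\begin{theorem}\label{thm:lower}
Let $r=1$, $k\geq1$, $n\geq8$ and $1\leq m\leq n$. Let $V_1=I$, and let $H$ be the Pauli operator $Z$ on one qubit. There are a pure state $\rho$ and an exact unitary $(2k+1)$-design $V_2$ such that
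\begin{equation}\label{eq:lower}
\E[\Delta]\geq10^{-8}\,w(H)\min\big\{1,\,2^{(1+1/k)m-n/2}\big\}.
\end{equation}
If $n\geq2m+6$, then for the same $\rho$ and a Haar-random $V_2$ one has $\E[\Delta]\geq w(H)\,2^{m-n/2}/28$.
\end{theorem}

We have not tried to optimize the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\vspace{2mm}
\noindent\textbf{Implications of Theorems~\ref{thm:two}--\ref{thm:lower}.}
For $r=1$, let $\mathcal W_t(n,m)$ be the supremum of $\E[\Delta]/w(H)$ over all $\rho$, all $H$ with $w(H)>0$, and all independent $V_1,V_2$ of which at least one is a $t$-design. Theorem~\ref{thm:two} computes $\mathcal W_2$ exactly for $n\geq4m+1$. For every $t\geq2$ and $n\geq8$, with $k=\lfloor t/2\rfloor$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:rate}
10^{-8}\leq\frac{\mathcal W_t(n,m)}{\min\{1,\,2^{(1+1/k)m-n/2}\}}\leq20k .
\end{equation}
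Hence each order $t$ has a sharp threshold. If $m/n$ is a fixed fraction below $k/(2k+2)$, every $t$-design makes $\E[\Delta]/w(H)$ exponentially small. At or above this fraction, some $t$-design keeps it bounded away from zero.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
 & Ref.~\cite{Zhang2022} & $t=2,3$ & $t=4,5$ & $t=6,7$ & $t=2k,2k+1$\\ \hline
rate & $2^{3m-n/2}$ & $2^{2m-n/2}$ & $2^{3m/2-n/2}$ & $2^{4m/3-n/2}$ & $2^{(1+1/k)m-n/2}$\\
decays for $m/n$ below & $1/6$ & $1/4$ & $1/3$ & $3/8$ & $k/(2k+2)$
\end{tabular}
\end{center}
An odd order gives the same rate as the even order below it. At $t=1$ there is no restriction at all: a uniformly random Pauli string $V_1$, with $V_2=I$, $\rho=\proj0$ and $H=Z$ on a qubit of $A$, has $\Delta=w(H)$. At the other end, the choice $k=m$ in~\eqref{eq:upper} gives $40m\,w(H)2^{m-n/2}$. So a $2m$-design already gives the worst-case guarantee of the Haar measure, up to a factor $\mathcal O(m)$.

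The hypothesis of Theorem~\ref{thm:upper} is met by concrete circuits. For $2\leq t\leq\Theta(2^{2n/5})$, brickwork circuits of Haar-random two-qubit gates and depth $\mathcal O((nt+\log(1/\varepsilon))\log^7t)$ are $t$-designs with multiplicative error $\varepsilon$~\cite[Corollary~1.7]{Chen2024}, and hence with diamond-norm error at most $2\varepsilon$. For any fixed $\gamma<1/2$, one untouched brickwork segment of depth $\mathcal O_\gamma(n)$ therefore makes $\E[\Delta]/w(H)$ exponentially small for jointly optimized gates of total size $m\leq\gamma n$.

The usual way to obtain a uniform bound from a design is a tail estimate followed by a union bound over a net~\cite{Low2009,Brandao2016}. A net of $\mathcal U(2^m)$ has $\exp(\Omega(4^m))$ points, so at fixed $t$ that method stops at $m=\mathcal O(\log n)$. It can be the better tool for many small gates and large $t$. The optimality of~\eqref{eq:upper} refers to bounds in terms of the total size $m$.

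\vspace{2mm}
\noindent\textbf{Application to representative VQAs.}
Ref.~\cite{Zhang2022} also gives task-specific bounds for $m=1$ in the following two examples. Theorem~\ref{thm:two} improves both.

\paragraph{Variational quantum eigensolver.}
The Heisenberg ring on $n\geq3$ qubits is a sum of $3n$ distinct Pauli strings, so $v(H)=3n$. Then~\eqref{eq:variance-form} gives $\E[\Delta]\leq\sqrt{72n}\,2^{-n/2}$. The earlier bound is $24\,w(H)2^{-n/2}$, with $w(H)$ of order $n$.

\paragraph{Quantum autoencoder.}
If $q$ qubits are discarded, then $H=I-\proj0^{\otimes q}\otimes I$ and $v(H)=2^{-q}(1-2^{-q})$. For $q=1$ we get $\E[\Delta]\leq\sqrt6\,2^{-n/2}$ in place of $(8/\sqrt3)\,2^{-n/2}$. For general $q$ we get $\E[\Delta]\leq\sqrt{24}\,2^{-(n+q)/2}$.

\vspace{3mm}
\noindent\textbf{Discussion}\\
The variance of a gradient depends only on second moments, so it cannot distinguish a $2$-design from a Haar-random unitary. The variation range can. It behaves like an extreme eigenvalue of a matrix of size $4^m$, and every further even moment lowers the exponent of its largest possible value. The number of qubits that can be optimized without effect is therefore governed by the order of the design, through~\eqref{eq:rate}.

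The optimality statements concern the hypothesis of Ref.~\cite{Zhang2022}, that at least one of $V_1,V_2$ is a design. For $t=2$ the rate is attained on either side of the gate, by Theorems~\ref{thm:two} and~\ref{thm:lower}. The extremal designs are adapted to $H$ and $\rho$, and we do not claim that they have short circuits. We leave open whether the rate improves when both segments are designs, whether it is attained for $t\geq3$ with the design before the gate, and whether the factor $k$ in~\eqref{eq:rate} can be removed.

\vspace{3mm}
\noindent\textbf{Methods}\\
Throughout, $d=2^n$ and $D=4^m$.

\vspace{2mm}
\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:two}.}
Conjugation by $U_A$ rotates the $D-1$ nontrivial Pauli strings on $A$. Up to a constant, the cost is the inner product of this rotation matrix with a random matrix $T$. The set of rotations has diameter at most $\sqrt{2D}$, and $\E\|T\|_2^2$ is a second moment of the design. For equality we make $T$ always point along a diameter, chosen at random. We then fill in the remaining directions so that all second moments agree with the Haar measure (Supplementary Note~2).

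\vspace{2mm}
\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:upper}.}
Expanding the tunable gates in Pauli strings turns the cost into a quadratic form of a $D\times D$ matrix $M$. A change of basis by the regularized Gram matrix of the expansion removes the effect of near-linear dependences among its terms. The range is then controlled by $\tr M^{2k}$, which a $2k$-design averages correctly. We compare the Haar average with a Gaussian one and bound each Wick contraction. The eigenvalues of $M$ have scale at most $\sqrt{D/d}$, and the trace costs a further factor $D^{1/(2k)}$ (Supplementary Note~3).

\vspace{2mm}
\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:lower}.}
If $A$ is maximally entangled with $m$ other qubits, the cost depends only on a $D\times D$ block of $V_2^\dagger HV_2$. After symmetrization, the design property involves only the first power sums of the eigenvalues of this block. We draw a Haar spectrum and move one eigenvalue out to a constant times $D^{1/(2k)}$ times the width of the bulk. Small shifts of a constant fraction of the other eigenvalues then restore the first $2k$ power sums exactly. Level repulsion guarantees that real shifts with this property exist. A random global sign takes care of order $2k+1$ (Supplementary Note~4).

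\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\large Supplementary Information for\\
\textbf{Sharp limitations on local optimization in variational quantum algorithms}
\end{center}

Supplementary Note~1 collects facts about designs. Supplementary Notes~2, 3 and~4 prove Theorems~\ref{thm:two}, \ref{thm:upper} and~\ref{thm:lower}, respectively.

\subsection*{Supplementary Note 1: Preliminaries}

We keep the notation $d=2^n$ and $D=4^m$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We write $X^\circ=X-\tr(X)I/d$, so that $\|H^\circ\|_2^2=d\,v(H)$ and $\|\rho^\circ\|_2^2\leq1-1/d$.

A random unitary $V$ is an \emph{$\varepsilon$-approximate $t$-design} if the channel $Y\mapsto\E[V^{\otimes t}YV^{\dagger\otimes t}]$ is within $\varepsilon$ of its Haar counterpart in diamond norm. In particular,
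\begin{equation}\label{eq:approx}
\big|(\E-\E_{\rm Haar})\tr(XV^{\otimes t}YV^{\dagger\otimes t})\big|\leq\varepsilon\|X\|\,\|Y\|_1
\end{equation}
for all $X$ and $Y$. For $\varepsilon=0$ it is an (exact) \emph{$t$-design}.

Ref.~\cite{Zhang2022} takes designs to be uniform distributions on finite sets. This does not change $\mathcal W_t$. By Ref.~\cite{Seymour1984}, the integrals of finitely many continuous functions against a probability measure of full support on $\mathcal U(d)$ equal their uniform averages over some finite set. One applies this to the $t$-th moments together with $\Delta$, after mixing the given design with an arbitrarily small amount of Haar measure.

\begin{lemma}\label{lem:second}
Let $V$ be a $2$-design in dimension $d\geq2$, and let $\mathsf F$ be the swap operator. For traceless $Y,Y'$,
\begin{equation}\label{eq:twirl}
\E[VYV^\dagger]=0,\qquad\E[VYV^\dagger\otimes VY'V^\dagger]=\frac{\tr(YY')}{d^2-1}\Big(\mathsf F-\frac Id\Big).
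\end{equation}
If $X,Y$ are Hermitian and at least one of them is traceless, then
\begin{equation}\label{eq:second}
\E\big[\tr(XVYV^\dagger)^2\big]=\frac{\|X^\circ\|_2^2\,\|Y^\circ\|_2^2}{d^2-1}.
\end{equation}
\end{lemma}
\begin{proof}
By Schur--Weyl duality, the first average is a multiple of $I$ and the second is a combination of $I$ and $\mathsf F$. Taking traces against these operators fixes the coefficients. For~\eqref{eq:second}, note that $\tr(XVYV^\dagger)=\tr(X^\circ VY^\circ V^\dagger)$ and apply~\eqref{eq:twirl}.
\end{proof}

The next lemma is used in both lower bounds. For a unital $*$-algebra $\fA$ of $d\times d$ matrices, let $\mathcal G(\fA)$ be the group of unitaries that commute with $\fA$. Permutations $\pi\in S_t$ act on $(\mathbb C^d)^{\otimes t}$ by permuting the factors.

\begin{lemma}[Design criterion]\label{lem:criterion}
Let $\fA_1,\fA_2$ be unital $*$-algebras. Let $V=g_1V_0g_2$, where $g_1,V_0,g_2$ are independent random unitaries and $g_i$ is Haar distributed on $\mathcal G(\fA_i)$. Then $V$ is a $t$-design provided that every function
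\begin{equation}\label{eq:tests}
\tr\Big[\pi\bigotimes_{i=1}^tX_iVY_iV^\dagger\Big],\qquad\pi\in S_t,\quad X_i\in\fA_1,\quad Y_i\in\fA_2,
\end{equation}
has the same expectation as under the Haar measure on $\mathcal U(d)$.
\end{lemma}
\begin{proof}
Let $\fA'$ be the commutant of $\fA$. A linear functional that vanishes on $g^{\otimes t}$ for all $g\in\mathcal G(\fA)$ vanishes on $b^{\otimes t}$ for all $b\in\fA'$, by analytic continuation. By polarization, the operators $g^{\otimes t}$ therefore span the permutation-invariant part of $(\fA')^{\otimes t}$. This is the commutant of the $*$-algebra spanned by the operators $\pi(X_1\otimes\dots\otimes X_t)$ with $X_i\in\fA$. By the double commutant theorem, every operator that commutes with all $g^{\otimes t}$ lies in that algebra.

The law of $V$ and the Haar measure are both invariant under $\mathcal G(\fA_1)$ on the left and $\mathcal G(\fA_2)$ on the right. Under either law, we may thus replace $X$ and $Y$ in $\E\tr(XV^{\otimes t}YV^{\dagger\otimes t})$ by their averages under conjugation by $g_1^{\otimes t}$ and $g_2^{\otimes t}$. Permutations commute with $V^{\otimes t}$, so the resulting function is a linear combination of the functions~\eqref{eq:tests}.
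\end{proof}

Each function~\eqref{eq:tests} is a product, over the cycles of $\pi$, of traces of products of the matrices $X_iVY_iV^\dagger$.

\subsection*{Supplementary Note 2: Proof of Theorem~\ref{thm:two}}

Let $\mathcal P$ be the set of the $D-1$ non-identity Pauli strings on $A$. For $U\in\mathcal U(2^m)$, define the real orthogonal matrix $R(U)$ by $U^\dagger QU=\sum_{P\in\mathcal P}R_{QP}(U)P$ for $Q\in\mathcal P$.

\begin{lemma}\label{lem:rotation}
For all $U,U'$ we have $\|R(U)-R(U')\|_2^2\leq2D$. For Haar-random $U$, the entries of $R(U)$ are uncorrelated, with mean zero and variance $1/(D-1)$.
\end{lemma}
\begin{proof}
The identity $\sum_{Q\in\mathcal P\cup\{I\}}QXQ=2^m\tr(X)I$ gives
\[
\tr\big(R(U)R(U')^T\big)=2^{-m}\sum_{Q\in\mathcal P}\tr(U^\dagger QU\,U'^\dagger QU')=|\tr(UU'^\dagger)|^2-1 .
\]
Hence $\|R(U)-R(U')\|_2^2=2D-2|\tr(UU'^\dagger)|^2$. The second claim is~\eqref{eq:twirl} in dimension $2^m$, applied to $R_{QP}=2^{-m}\tr(QUPU^\dagger)$.
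\end{proof}

\begin{lemma}\label{lem:two-upper}
Under the hypothesis of Theorem~\ref{thm:two}, if $D\leq d$, then $\E[\Delta^2]\leq2D(D-1)v(H)/(d+1)$.
\end{lemma}
\begin{proof}
Expand
\[
\tilde H:=V_2^\dagger HV_2=I\otimes H_I+\sum_{Q\in\mathcal P}Q\otimes H_Q,\qquad
\tilde\rho:=V_1\rho V_1^\dagger=I\otimes\rho_I+\sum_{P\in\mathcal P}P\otimes\rho_P .
\]
The terms of each expansion are Hermitian and mutually orthogonal. The cost equals $2^m\tr(H_I\rho_I)+\sum_{Q,P}R_{QP}(U_A)T_{QP}$, where
\[
T_{QP}=2^m\tr(H_Q\rho_P)=\tr[(P\otimes H_Q)\tilde\rho]=\tr[\tilde H(Q\otimes\rho_P)] .
\]
Lemma~\ref{lem:rotation} and the Cauchy--Schwarz inequality give $\Delta^2\leq2D\|T\|_2^2$. It remains to show that $\E\|T\|_2^2\leq(D-1)v(H)/(d+1)$.

Suppose that $V_1$ is a $2$-design, and condition on $V_2$. Each $P\otimes H_Q$ is traceless, and for each $P$ we have $\sum_Q\|P\otimes H_Q\|_2^2=\sum_Q\|Q\otimes H_Q\|_2^2\leq d\,v(H)$. By~\eqref{eq:second},
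\[
\E\|T\|_2^2\leq(D-1)\frac{d\,v(H)(1-1/d)}{d^2-1}=\frac{(D-1)v(H)}{d+1}.
\]

Suppose instead that $V_2$ is a $2$-design, and condition on $V_1$. We have $I\otimes\rho_I=D^{-1}\sum_{P\in\mathcal P\cup\{I\}}P\tilde\rho P$. The summands are positive semidefinite, so their inner products are nonnegative, and $\|I\otimes\rho_I\|_2^2\geq\tr(\rho^2)/D$. Thus, for each $Q$,
\[
\sum_P\|Q\otimes\rho_P\|_2^2=\tr(\rho^2)-\|I\otimes\rho_I\|_2^2\leq1-\frac1D\leq1-\frac1d .
\]
Now~\eqref{eq:second}, with $X=H$ and $Y=Q\otimes\rho_P$, gives the same bound on $\E\|T\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:two-equal}
Let $n\geq4m+1$, $\rho=\proj0$, $V_2=I$ and $\ell=D(D-1)/2$. There are an observable $H$ with $w(H)=2$ and a $2$-design $V_1$ such that $\Delta=2\sqrt{\ell/(d+1)}$ with probability one.
\end{lemma}
\begin{proof}
\emph{The observable.} Split $B$ into a register $B_1$ of $2m$ qubits and a register $B_2$ of $n-3m\geq m$ qubits. Let $\fA_1$ be the algebra of operators that act arbitrarily on $A$, diagonally on $B_1$ and trivially on $B_2$. It is spanned by $D^2$ Pauli strings. We use the inner product $(X,Y)=\tr(XY)/d$ on its Hermitian elements.

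Let $Z_1$ be the Pauli $Z$ on the first qubit of $A$, and let $\mathcal Q\subset\mathcal P$ be the set of the $D/2$ strings that anticommute with $Z_1$. Label the basis states of the first $2m-1$ qubits of $B_1$ by $\mathcal Q$, and let $Z_c$ act on the last qubit of $B_1$. Put
\[
H=\sum_{Q\in\mathcal Q}Q\otimes\proj Q\otimes Z_c,\qquad
E_{QP}=\sqrt{D/2}\;P\otimes\proj Q\otimes Z_c\quad(Q\in\mathcal Q,\ P\in\mathcal P).
\]
Then $H^2=I$ and $Z_1HZ_1=-H$, so $w(H)=2$. The $\ell$ operators $E_{QP}$ are orthonormal. They span the same space as the Pauli strings of $\fA_1$ that are nontrivial on $A$ and contain $Z_c$. Let $\mathcal S$ be the set of the other $\ell'=D^2-1-\ell$ non-identity Pauli strings of $\fA_1$. Together, the $E_{QP}$ and $\mathcal S$ form an orthonormal basis of the traceless Hermitian part of $\fA_1$.

\emph{The ensemble.} For $U\in\mathcal U(2^m)$ let
\[
H_U=(U^\dagger\otimes I_B)H(U\otimes I_B)=\sqrt{2/D}\sum_{Q\in\mathcal Q,\,P\in\mathcal P}R_{QP}(U)E_{QP}.
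\]
Draw $U$ from the Haar measure and, independently, $S$ uniformly from $\mathcal S\cup(-\mathcal S)$. Set
\[
X=\sqrt{\frac{\ell}{d+1}}\,H_U+\sqrt{\frac{\ell'}{d+1}}\,S .
\]
By Lemma~\ref{lem:rotation}, the coordinates of $X$ in the above basis are uncorrelated, with mean zero and variance $1/(d+1)$. Since $d\geq2D^2$, we have $\|X\|\leq\sqrt{2(\ell+\ell')/(d+1)}<1$. So $(I+X)/d$ is a density matrix in $\fA_1$, and we may write
\[
\frac{I+X}d=\sum_j\tau_j\otimes\proj j_{B_1}\otimes\frac{I_{B_2}}{\dim B_2},\qquad\tau_j\geq0,\quad\sum_j\tr\tau_j=1 .
\]
Let $\ket\psi=\sum_j\sum_{i=1}^{2^m}\sqrt{\tau_j}\ket i_A\otimes\ket j_{B_1}\otimes\ket i_{B_2}$. This unit vector satisfies $\bra\psi Y\ket\psi=\tr[Y(I+X)]/d$ for all $Y\in\fA_1$. Complete it, by the Gram--Schmidt procedure, to a unitary $V_0$ with $V_0\ket0=\ket\psi$. With $\fA_2=\operatorname{span}\{I,\proj0\}$, let $V_1=g_1V_0g_2$ as in Lemma~\ref{lem:criterion}. The factor $g_2$ multiplies $\ket0$ by a phase, and $g_1$ commutes with $\fA_1$. Hence
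\begin{equation}\label{eq:values}
\bra0V_1^\dagger YV_1\ket0=(Y,X)\qquad\text{for all traceless Hermitian }Y\in\fA_1 .
\end{equation}

\emph{The design property.} For $t=2$, the functions~\eqref{eq:tests} are polynomials of degree at most two in the left-hand sides of~\eqref{eq:values}. These have mean zero and covariance $(Y,Y')/(d+1)$. By Lemma~\ref{lem:second}, the same holds for a Haar-random unitary. So $V_1$ is a $2$-design.

\emph{The range.} By~\eqref{eq:values}, the cost at $U_A$ is $\sqrt{\ell/(d+1)}\,(H_{U_A},H_U)$. This inner product of unit vectors equals $1$ at $U_A=U$ and $-1$ at $U_A=Z_1U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $D\leq d$, combine Lemma~\ref{lem:two-upper} with $v(H)\leq w(H)^2/4$. For $D>d$ we have $D\geq2d$, so $D-1\geq d+1$, and the right-hand side of~\eqref{eq:two} is at least $w(H)\geq\Delta$. The equality statement is Lemma~\ref{lem:two-equal}.
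\end{proof}

\subsection*{Supplementary Note 3: Proof of Theorem~\ref{thm:upper}}

The first two lemmas are versions of standard tools, which we prove in the form needed. The comparison of unitary and Gaussian matrices by polar decomposition goes back to Marcus and Pisier~\cite{Marcus1981}. The block norms in Lemma~\ref{lem:wick} are those of Haagerup and Pisier~\cite{Haagerup1993}, and bounding Wick contractions one at a time follows Buchholz~\cite{Buchholz2001}. A standard complex Gaussian variable $g$ has $\E|g|^2=1$.

\begin{lemma}\label{lem:gauss}
Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, $d\geq2$, with polar decomposition $G=V|G|$. Then $V$ is Haar distributed, and there is a number $c_d\geq d/3$ such that $\E[G^\dagger XG\mid V]=c_d\,V^\dagger XV$ for every traceless $X$.
\end{lemma}
\begin{proof}
By the unitary invariance of $G$, the factor $V$ is Haar distributed and independent of $|G|$, and the map $\Lambda(X)=\E[\,|G|X|G|\,]$ commutes with unitary conjugations. By Schur's lemma, $\Lambda$ acts on traceless matrices as a scalar $c_d$, which proves the identity.

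Since $\Lambda(I)=dI$, the trace of the linear map $\Lambda$ is $(d^2-1)c_d+d=\E[(\tr|G|)^2]$. We have $\E\tr|G|^2=d^2$ and $\E\tr|G|^4=2d^3$. H\"older's inequality gives $(\E\tr|G|)^2\geq(\E\tr|G|^2)^3/\E\tr|G|^4=d^3/2$. Hence $c_d\geq(d^3/2-d)/(d^2-1)\geq d/3$.
\end{proof}

\begin{lemma}\label{lem:wick}
Let $(g_x)_{x\in\mathcal X}$ be finitely many independent standard complex Gaussians. Let $A_{xy}$ be $D\times D$ matrices with $A_{yx}=A_{xy}^\dagger$ and $\sum_xA_{xx}=0$. Suppose that each of
\[
\Big\|\sum_{x,y}\ketbra xy\otimes A_{xy}\Big\|,\qquad
\Big\|\sum_{x,y}\ketbra yx\otimes A_{xy}\Big\|,\qquad
\Big\|\sum_{x,y}A_{xy}A_{xy}^\dagger\Big\|^{1/2}
\]
is at most $\kappa$. Then $\Xi=\sum_{x,y}\bar g_xg_yA_{xy}$ satisfies $\E\tr\Xi^p\leq p!\,D\kappa^p$ for every even $p\geq2$.
\end{lemma}
\begin{proof}
By Wick's formula, $\E\,\Xi^p=\sum_{\pi\in S_p}\Xi_\pi$, where
\[
\Xi_\pi=\sum_{x_1,\dots,x_p}A_{x_1x_{\pi(1)}}\cdots A_{x_px_{\pi(p)}} .
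\]
If $\pi(l)=l$ for some $l$, then $x_l$ occurs only in the factor $A_{x_lx_l}$, and $\Xi_\pi=0$.

Otherwise each summation variable occurs in exactly two different factors. Let $\mathcal I_l$ be the set of variables that occur exactly once among the first $l$ factors, so that $\mathcal I_0=\mathcal I_p=\emptyset$. The sets $\mathcal I_{l-1}$ and $\mathcal I_l$ differ precisely in $x_l$ and $x_{\pi(l)}$. Define
\[
B_l:(\mathbb C^{\mathcal X})^{\otimes\mathcal I_l}\otimes\mathbb C^D\longrightarrow(\mathbb C^{\mathcal X})^{\otimes\mathcal I_{l-1}}\otimes\mathbb C^D
\]
to be the identity on the variables common to both sets, tensored with the block matrix with entries $A_{x_lx_{\pi(l)}}$. In this block matrix, a variable is a row index if it lies in $\mathcal I_{l-1}$ and a column index if it lies in $\mathcal I_l$. Then $\Xi_\pi=B_1\cdots B_p$.

The block matrix is one of the first two matrices in the statement, or the row of all $A_{xy}$, or the column of all $A_{xy}$. The row and the column both have norm $\|\sum A_{xy}A_{xy}^\dagger\|^{1/2}$, because $A_{yx}=A_{xy}^\dagger$. Hence $\|B_l\|\leq\kappa$ and $|\tr\Xi_\pi|\leq D\kappa^p$.
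\end{proof}

On $\mathbb C^N\otimes\mathbb C^d$, let $\tr_2$ be the partial trace over $\mathbb C^d$, and let $T_1,T_2$ denote the two partial transposes. Note that $\|O^{T_1}\|=\|O^{T_2}\|$.

\begin{lemma}[Linearization]\label{lem:linear}
Let $K_1,\dots,K_N$ be unitaries on $\mathbb C^d$, and let $H$ be Hermitian with $\|H\|\leq1$. There is a Hermitian operator $O$ on $\mathbb C^N\otimes\mathbb C^d$ with
\begin{equation}\label{eq:O}
\tr_2O=0,\qquad\|O\|\leq2N,\qquad\|O^{T_2}\|\leq2N,\qquad\|\tr_2O^2\|\leq Nd,
\end{equation}
and with the following property. For every unitary of the form $K=\sum_\alpha u_\alpha K_\alpha$ with $\|u\|=1$, there is $\tilde u\in\mathbb C^N$ with $\|\tilde u\|^2=2$ and
\begin{equation}\label{eq:represent}
K^\dagger H^\circ K=(\bra{\tilde u}\otimes I)\,O\,(\ket{\tilde u}\otimes I).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_{\alpha\beta}=\tr(K_\alpha^\dagger K_\beta)/d$, $S=(I+\Gamma)^{-1/2}$ and $\tilde K_\alpha=\sum_\beta K_\beta S_{\beta\alpha}$. The block row and the block column formed by the $K_\alpha$ have norm $\sqrt N$, and $\|S\|\leq1$. Therefore
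\begin{equation}\label{eq:rowcol}
\sum_\alpha\tilde K_\alpha\tilde K_\alpha^\dagger\leq NI,\qquad\sum_\alpha\tilde K_\alpha^\dagger\tilde K_\alpha\leq NI .
\end{equation}
Let $\mathcal K=\sum_\alpha\bra\alpha\otimes\tilde K_\alpha$. Then $\mathcal K\mathcal K^\dagger\leq NI$ and $\tr_2(\mathcal K^\dagger\mathcal K)=d\,S\Gamma S\leq dI$. Put
\[
O'=\mathcal K^\dagger H\mathcal K,\qquad\Theta=\tr_2(O')/d,\qquad O=O'-\Theta\otimes I .
\]
Clearly $\tr_2O=0$. From $-\mathcal K^\dagger\mathcal K\leq O'\leq\mathcal K^\dagger\mathcal K$ we get $\|O'\|\leq N$ and $\|\Theta\|\leq1$. From $O'^2\leq N\mathcal K^\dagger\mathcal K$ we get $0\leq\tr_2O^2=\tr_2O'^2-d\,\Theta^2\leq NdI$. For vectors $\xi=\sum_\beta\ket\beta\otimes\xi_\beta$ and $\eta=\sum_\alpha\ket\alpha\otimes\eta_\alpha$, the Cauchy--Schwarz inequality and~\eqref{eq:rowcol} give
\[
|\bra\xi O'^{T_1}\ket\eta|=\Big|\sum_{\alpha,\beta}\bra{\xi_\beta}\tilde K_\alpha^\dagger H\tilde K_\beta\ket{\eta_\alpha}\Big|
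\leq\sum_{\alpha,\beta}\|\tilde K_\alpha\xi_\beta\|\,\|\tilde K_\beta\eta_\alpha\|\leq N\|\xi\|\,\|\eta\| .
\]
So $\|O\|$ and $\|O^{T_1}\|$ are at most $N+1\leq2N$, which proves~\eqref{eq:O}.

Given $K$, take $\tilde u=S^{-1}u$. Then $K=\sum_\alpha\tilde u_\alpha\tilde K_\alpha$ and $\|\tilde u\|^2=\|u\|^2+\tr(K^\dagger K)/d=2$. Moreover $(\bra{\tilde u}\otimes I)O'(\ket{\tilde u}\otimes I)=K^\dagger HK$, and taking the trace gives $\bra{\tilde u}\Theta\ket{\tilde u}=\tr(H)/d$. This proves~\eqref{eq:represent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $p=2k$ and $V=V_j$, and condition on the other segments. We may assume that $w(H)>0$ and $D\leq d$, since otherwise~\eqref{eq:upper} follows from $\Delta\leq w(H)$. After a shift and a rescaling, $\|H\|=1$ and $w(H)=2$. Since $\Delta$ is convex in $\rho$, Minkowski's inequality lets us take $\rho=\proj\psi$.

\emph{Reduction to a matrix.} Write $\mathbf U=KVL$, where $L$ is the part of the circuit before $V$ and $K$ is the part after it. Let $s=4^{m_1+\dots+m_{j-1}}$ and $N=D/s$. Expand each tunable gate in Pauli strings. Its coefficients form a unit vector, because the gate is unitary. Hence $K=\sum_{\alpha=1}^Nu_\alpha K_\alpha$, with $\|u\|=1$ and with unitaries $K_\alpha$ that do not depend on the tunable gates or on $V$. In the same way, $L\ket\psi$ lies in the span of $s$ fixed vectors. So there is a fixed isometry $J:\mathbb C^s\to\mathbb C^d$ such that $L\ket\psi=J\ket\phi$ for a unit vector $\ket\phi$.

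Take $O$ from Lemma~\ref{lem:linear}, and define the Hermitian $D\times D$ matrix
\[
M=(I\otimes VJ)^\dagger\,O\,(I\otimes VJ).
\]
By~\eqref{eq:represent}, the cost equals $\tr(H)/d+\bra{\tilde u\otimes\phi}M\ket{\tilde u\otimes\phi}$. Therefore
\begin{equation}\label{eq:DeltaM}
\Delta\leq4\|M\|\leq4(\tr M^p)^{1/p}.
\end{equation}

\emph{The Haar average.} Let $G$ be as in Lemma~\ref{lem:gauss}, and let $\Xi=(I\otimes GJ)^\dagger O(I\otimes GJ)$. Every $d\times d$ block of $O$ is traceless, so $\E[\Xi\mid V]=c_dM$ when $V$ is the polar factor of $G$. Jensen's inequality gives $\E_{\rm Haar}\tr M^p\leq(3/d)^p\,\E\tr\Xi^p$.

The entries $g_{\mu i}$ of $GJ$ are independent standard complex Gaussians. Writing $O=\sum_{\mu,\nu}O_{\mu\nu}\otimes\ketbra\mu\nu$, we see that $\Xi$ has the form of Lemma~\ref{lem:wick}, with $A_{(\mu,i),(\nu,i')}=O_{\mu\nu}\otimes\ketbra i{i'}$ and $\sum_xA_{xx}=\tr_2(O)\otimes I=0$. By~\eqref{eq:O}, the three norms in that lemma are
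\[
\Big\|O\otimes\sum_{i,i'}\ketbra{ii}{i'i'}\Big\|=s\|O\|\leq2D,\qquad
\|O^{T_2}\otimes\mathsf F\|\leq2N,\qquad
\big(s\|\tr_2O^2\|\big)^{1/2}\leq\sqrt{Dd},
\]
where $\mathsf F$ is the swap on $\mathbb C^s\otimes\mathbb C^s$. All three are at most $2\sqrt{Dd}$. Hence
\begin{equation}\label{eq:HaarM}
\E_{\rm Haar}\tr M^p\leq p!\,D\,\big(6\sqrt{D/d}\big)^p .
\end{equation}

\emph{The design average.} Each entry of $M$ has the form $\tr(XVYV^\dagger)$ with $\|X\|\leq2N\leq2d$ and $\|Y\|_1=1$. The trace $\tr M^p$ is a sum of $D^p\leq d^p$ products of $p$ entries. By~\eqref{eq:approx} and $\varepsilon\leq d^{-3p}$, its expectation differs from the Haar value by at most $\varepsilon(2d^2)^p\leq(2/d)^p$. We combine this with~\eqref{eq:DeltaM}, \eqref{eq:HaarM} and $(p!)^{1/p}\leq(p+1)/2\leq3k/2$ to obtain
\[
(\E\Delta^p)^{1/p}\leq36k\,D^{1/p}\sqrt{D/d}+\frac8d\leq40k\,D^{1/p}\sqrt{D/d}.
\]
Since $w(H)=2$ and $D^{1/p}\sqrt{D/d}=2^{(1+1/k)m-n/2}$, this is~\eqref{eq:upper}.
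\end{proof}

\subsection*{Supplementary Note 4: Proof of Theorem~\ref{thm:lower}}

Until the last step of this note we assume that $n\geq2m+6$, that is,
\[
\sigma:=\sqrt{D/d}\leq1/8 .
\]
Choose a register $A'\subset B$ of $m$ qubits. Let $J:\mathbb C^D\to\mathbb C^d$ be the isometry that appends $\ket0$ on the remaining qubits to a state of $AA'$, and let $\Pi=JJ^\dagger$. Let $\ket\Phi$ be a maximally entangled state of $AA'$, and let $\ket{\Phi_U}=(U\otimes I)\ket\Phi$. We take $\rho=J\proj\Phi J^\dagger$. With $V_1=I$ and $V_2=V$, the cost at $U_A=U$ is
\begin{equation}\label{eq:block}
\bra{\Phi_U}M(V)\ket{\Phi_U},\qquad M(V):=J^\dagger V^\dagger HVJ .
\end{equation}

Here $H$ has eigenvalues $\pm1$, each with multiplicity $d/2$. For Haar-random $V$, the matrix $(I+M(V))/2$ is a $D\times D$ corner of a uniformly random projection of rank $d/2\geq D$. It is thus a Jacobi unitary ensemble~\cite{Collins2005}: the unordered eigenvalues of $M(V)$ have the law $\mu$ on $[-1,1]^D$ with density
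\begin{equation}\label{eq:jacobi}
\omega(x)\propto\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i^2)^{d/2-D}.
\end{equation}
We write $\mathsf p_j(x)=\sum_ix_i^j$ for the power sums, and $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$ for the spread.

\begin{lemma}[From spectra to designs]\label{lem:embed}
Let $x$ be a random point of $[-1,1]^D$. Suppose that every product $\mathsf p_{j_1}(x)\cdots\mathsf p_{j_l}(x)$ with $j_1+\dots+j_l\leq t$ has the same expectation as under $\mu$. Then there is an exact $t$-design $V$ with $\E[\Delta]\geq\frac12\E[\operatorname{sp}(x)]$. For Haar-random $V$, the same inequality holds with $x\sim\mu$.
\end{lemma}
\begin{proof}
Choose orthonormal vectors $f_i^\pm$, $1\leq i\leq D$, with $Hf_i^\pm=\pm f_i^\pm$. Let $V_0$ be a unitary, depending measurably on $x$, with
\[
V_0J\ket i=\sqrt{(1+x_i)/2}\;f_i^++\sqrt{(1-x_i)/2}\;f_i^- .
\]
Then $M(V_0)=\operatorname{diag}(x)$. Let $V=g_1V_0g_2$ as in Lemma~\ref{lem:criterion}, with $\fA_1=\operatorname{span}\{I,H\}$ and $\fA_2=\operatorname{span}\{I,\Pi\}$. Then
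\begin{equation}\label{eq:conj}
M(V)=W\operatorname{diag}(x)W^\dagger,
\end{equation}
where $W$ is Haar distributed on $\mathcal U(D)$ and independent of $x$.

In~\eqref{eq:tests} it suffices to take $X_i\in\{I,H\}$ and $Y_i\in\{I,\Pi\}$. We obtain products of traces of words in $H$ and $V\Pi V^\dagger$, with at most $t$ letters $H$ in total. By cyclicity and the relations $H^2=I$ and $\Pi^2=\Pi$, the trace of a word with $h$ letters $H$ is either a constant or $\tr[(HV\Pi V^\dagger)^j]=\tr M(V)^j$ with $1\leq j\leq h$. So the hypothesis and Lemma~\ref{lem:criterion} show that $V$ is a $t$-design.

The bound on $\Delta$ uses only~\eqref{eq:conj}, which also holds in law for Haar-random $V$. Fix $x$ and an index $i$. Let $\ket\chi=W\ket i$, and let $\lambda_b$ be the eigenvalues of its reduced state on $A$. By aligning Schmidt bases, choose a unitary $U^{(i)}$, depending only on $\chi$, such that
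\[
|\langle\Phi_{U^{(i)}}|\chi\rangle|^2=2^{-m}\Big(\sum_b\sqrt{\lambda_b}\Big)^2\geq\frac{2^{-m}}{\sum_b\lambda_b^2}.
\]
The inequality is H\"older's, in the form $1=\sum\lambda_b\leq(\sum\sqrt{\lambda_b})^{2/3}(\sum\lambda_b^2)^{1/3}$. A Haar-random vector has average purity $\E\sum_b\lambda_b^2=2^{m+1}/(D+1)$~\cite{Lubkin1978}. By Jensen's inequality, $\varphi:=\E|\langle\Phi_{U^{(i)}}|\chi\rangle|^2\geq(D+1)/(2D)$, and $\varphi$ does not depend on $i$.

Given $\chi$, the projector onto any other column of $W$ has mean $(I-\proj\chi)/(D-1)$. Hence
\[
\E_W\bra{\Phi_{U^{(i)}}}M(V)\ket{\Phi_{U^{(i)}}}=\frac{D\varphi-1}{D-1}\,x_i+\frac{1-\varphi}{D-1}\,\mathsf p_1(x).
\]
The coefficient of $x_i$ is at least $1/2$. Subtracting these identities for the largest and the smallest $x_i$, and using~\eqref{eq:block}, gives $\E_W[\Delta]\geq\operatorname{sp}(x)/2$.
\end{proof}

Call $y\in\mathbb R^D$ \emph{regular} if its coordinates in $[-4,4]$, listed as $z_1\leq\dots\leq z_q$, satisfy
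\begin{equation}\label{eq:regular}
q\geq\frac{3D}4,\qquad z_{i+h}-z_i\geq\frac{\sqrt3}2\Big(\frac hD\Big)^{3/2}\quad\text{for }1\leq i<i+h\leq q .
\end{equation}

\begin{lemma}[Level repulsion]\label{lem:repulsion}
If $x\sim\mu$, then $x/\sigma$ is regular with probability at least $1/2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:twirl},
\begin{equation}\label{eq:p2}
\E\sum_ix_i^2=\E_{\rm Haar}\tr M(V)^2=\frac{dD^2-D}{d^2-1}\leq D\sigma^2 .
\end{equation}
Next define
\[
a_i=\sum_{j\neq i}\frac1{x_i-x_j},\qquad b_i=\sum_{j\neq i}\frac1{(x_i-x_j)^2},\qquad\mathcal R=\sum_i(1-x_i^2)b_i .
\]
By~\eqref{eq:jacobi}, $(1-x_i^2)a_i\omega$ is a polynomial that vanishes at $x_i=\pm1$. Its derivative in $x_i$ therefore integrates to zero. Summing over $i$ gives
\[
\E\sum_i(1-x_i^2)(2a_i^2-b_i)=2\Big(\frac d2-D+1\Big)\E\sum_ix_ia_i .
\]
Pairing the terms shows that $\sum_ix_ia_i=\binom D2$. Also $\sum_i(1-x_i^2)(a_i^2-b_i)=-2\binom D3$, because each unordered triple of indices contributes twice the second divided difference of $1-x^2$, which is $-1$. It follows that
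\begin{equation}\label{eq:R}
\E\mathcal R=4\binom D3+\Big(\frac d2-D+1\Big)D(D-1)=D(D-1)\Big(\frac d2-\frac{D+1}3\Big)\leq\frac{D^3}{2\sigma^2}.
\end{equation}

Put $y=x/\sigma$. By~\eqref{eq:p2}, \eqref{eq:R} and Markov's inequality, with probability at least $1/2$ we have both $\sum_iy_i^2\leq4D$ and $\sigma^2\mathcal R\leq2D^3$. The first inequality gives $q\geq3D/4$. If $|y_i|\leq4$, then $1-x_i^2\geq3/4$, since $\sigma\leq1/8$. Each pair of neighbours is counted twice in $\mathcal R$, so the second inequality gives $\sum_{l<q}(z_{l+1}-z_l)^{-2}\leq4D^3/3$. By convexity, the $h$ gaps between $z_i$ and $z_{i+h}$ contribute at least $h^3/(z_{i+h}-z_i)^2$ to this sum. This proves~\eqref{eq:regular}.
\end{proof}

\begin{lemma}[Hiding an outlier]\label{lem:plant}
Let $p\geq2$ be an integer, and let $8\leq L\leq10^{-5}D^{1/p}$. For every regular $y\in\mathbb R^D$ there is $y'\in\mathbb R^D$, depending measurably on $y$, such that
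\[
\mathsf p_j(y')=\mathsf p_j(y)\quad(1\leq j\leq p),\qquad\operatorname{sp}(y')\geq L/2,
\]
and every coordinate of $y'$ is either unchanged or lies in $[-4,L]$.
\end{lemma}
\begin{proof}
Let $N=\lceil D/(8p)\rceil$. The hypothesis forces $D\geq(8\cdot10^5)^p$, so
\[
(2p+1)N\leq\frac{5D}{16}+2p+1<\frac{3D}4\leq q .
\]
We replace $z_q$ by $L$. This increases $\mathsf p_j$ by $N\eta_j$, where $\eta_j=(L^j-z_q^j)/N$. We compensate by changing $N$ disjoint groups of $p$ coordinates, so that the $j$-th power sum of each group decreases by $\eta_j$ for $1\leq j\leq p$. Since $|\eta_j|\leq2L^p/N\leq16p\cdot10^{-5p}$ and $16p^2\leq8^p$,
\begin{equation}\label{eq:eta}
\sum_{j=1}^p\frac{|\eta_j|}j\leq\theta:=(8\cdot10^{-5})^p .
\end{equation}

Fix $l\in\{1,\dots,N\}$, and put $\zeta_h=z_{l+hN}$ for $0\leq h\leq2p$. The $l$-th group consists of the $p$ points $\zeta_h$ with odd $h$. The points with even $h$ stay fixed and serve as test points. The groups are disjoint, and none contains $z_1$ or $z_q$.

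Let $f(z)=\prod_{h\text{ odd}}(z-\zeta_h)$. Its values at $\zeta_0,\zeta_2,\dots,\zeta_{2p}$ alternate in sign. By~\eqref{eq:regular}, $|\zeta_h-\zeta_{h'}|\geq\frac{\sqrt3}2(|h-h'|/(8p))^{3/2}$. There are $i$ roots to the left of $\zeta_{2i}$ and $p-i$ to its right, and $i!\,(p-i)!\geq p!/2^p\geq(p/(2e))^p$. Therefore
\begin{equation}\label{eq:f-large}
|f(\zeta_{2i})|\geq\Big(\frac{\sqrt3}2\Big)^p\Big(\frac{i!\,(p-i)!}{(8p)^p}\Big)^{3/2}\geq\Big(\frac{\sqrt3}{2(16e)^{3/2}}\Big)^p\geq400^{-p}.
\end{equation}

Let $F(u)=u^pf(1/u)=\prod_{h\text{ odd}}(1-\zeta_hu)$. Let $\tilde F$ be the Taylor polynomial of order $p$ at $u=0$ of
\[
F(u)\exp\Big(\sum_{j=1}^p\frac{\eta_ju^j}j\Big),
\]
and let $\tilde f(z)=z^p\tilde F(1/z)$. This is a real monic polynomial of degree $p$. The coefficient of $u^j$ in $\log F$ is $-1/j$ times the $j$-th power sum of the roots of $f$, and likewise for $\tilde F$ and $\tilde f$. So for $1\leq j\leq p$, the $j$-th power sum of the complex roots of $\tilde f$ equals that of $f$ minus $\eta_j$.

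It remains to locate these roots. The sum of the absolute values of the coefficients is a submultiplicative norm on power series, and it is at most $5^p$ for $F$. By~\eqref{eq:eta}, it is at most $5^p(e^\theta-1)\leq2\cdot5^p\theta$ for $\tilde F-F$. Thus for $|z|\leq4$,
\[
|\tilde f(z)-f(z)|\leq2\cdot20^p\,\theta=2\cdot625^{-p}<400^{-p}.
\]
By~\eqref{eq:f-large}, the values of $\tilde f$ at the $p+1$ test points also alternate in sign. So $\tilde f$ has $p$ simple real roots, all in $[-4,4]$. We replace the group by these roots, in increasing order.

Doing this for every $l$ defines $y'$ as a measurable function of $y$ with the required power sums. Both $L$ and $z_1\leq4$ are coordinates of $y'$, so $\operatorname{sp}(y')\geq L-4\geq L/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $p=2k$. Recall that $w(H)=2$ and $\sigma D^{1/p}=2^{(1+1/k)m-n/2}$. Assume first that $n\geq2m+6$.

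\emph{The Haar measure.} A regular vector has $q-1\geq D/2$, so by~\eqref{eq:regular} its spread is at least $\frac{\sqrt3}2\,2^{-3/2}>0.3$. Lemmas~\ref{lem:embed} and~\ref{lem:repulsion} give
\begin{equation}\label{eq:haar-lower}
\E_{\rm Haar}[\Delta]\geq\frac12\cdot\frac12\cdot0.3\,\sigma\geq\frac\sigma{14}.
\end{equation}
This is the last assertion of the theorem. If $D^{1/p}<8\cdot10^5$, it also implies $\E_{\rm Haar}[\Delta]\geq10^{-8}w(H)\,\sigma D^{1/p}$, and the Haar measure is a design of every order.

\emph{The design with an outlier.} Now let $D^{1/p}\geq8\cdot10^5$, and put $L=\min\{10^{-5}D^{1/p},1/\sigma\}$, so that $L\geq8$. Draw $x\sim\mu$. If $y=x/\sigma$ is regular, let $x'=\sigma y'$ with $y'$ from Lemma~\ref{lem:plant}. Otherwise let $x'=x$. Since $4\sigma\leq\sigma L\leq1$, we have $x'\in[-1,1]^D$. Finally let $x''=\varsigma x'$, where $\varsigma$ is an independent uniform sign.

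We check the hypothesis of Lemma~\ref{lem:embed} for $x''$ and $t=2k+1$. For $j\leq2k$ we have $\mathsf p_j(x'')=\mathsf p_j(\varsigma x)$, and $\varsigma x\sim\mu$ because the density~\eqref{eq:jacobi} is invariant under $x\mapsto-x$. So all products of $\mathsf p_1,\dots,\mathsf p_{2k}$ have the correct expectations. The only other product of total degree at most $2k+1$ is $\mathsf p_{2k+1}$ itself. By sign symmetry, it has mean zero both for $x''$ and under $\mu$. Lemmas~\ref{lem:embed}--\ref{lem:plant} now yield an exact $(2k+1)$-design with
\[
\E[\Delta]\geq\frac12\cdot\frac12\cdot\frac{\sigma L}2=\frac18\min\{10^{-5}\sigma D^{1/p},1\},
\]
which implies~\eqref{eq:lower}.

\emph{Large gates.} Finally let $n<2m+6$. Then $m'=\lfloor n/2\rfloor-3$ satisfies $1\leq m'<m$, $n\geq2m'+6$ and $2^{m'-n/2}\geq2^{-7/2}>1/12$. Restricting the gate to $m'$ of its qubits can only decrease $\Delta$. So~\eqref{eq:haar-lower}, applied with $m'$ and the corresponding state $\rho$, gives $\E_{\rm Haar}[\Delta]\geq1/168$. This implies~\eqref{eq:lower} and completes the proof.
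\end{proof}

\end{document}
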